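# On the Role of the Error Bound Projection in Average Cost Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas's value iteration method for finite average cost problems is known to converge when the stepsize is small and the reference state is recurrent under all stationary policies. In practice its average cost estimate is projected on the best error bounds found so far. We ask whether this safeguard can replace the two hypotheses. For the Jacobi version we show that it can, provided the states other than the reference state have self-transitions, as the standard aperiodicity transformation ensures. With a recurrent reference state, every sequence of estimates that respects the bounds has finite total variation. It follows that the method converges for all nonsummable stepsizes, and geometrically for all stepsizes bounded away from zero. Without recurrence, the gap between the bounds is still $o(1/k)$ if the optimal cost is independent of the initial state and the stepsizes are bounded away from zero and infinity. The exponent of $k$ is best possible. We also show that convergence can be exponentially slow in the number of states, and that the projected Gauss–Seidel version can fail even when all transition probabilities are positive.

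**Key words.** dynamic programming, average cost, value iteration, error bounds, stepsize

**AMS subject classifications.** 90C40, 90C39, 49L20

## 1. Introduction

We consider a Markovian decision problem with states $1,\dots,n$, where $n\ge2$, finite control sets $U(i)$, transition probabilities $p_{ij}(u)$, and stage costs $g(i,u)$. Let
$$(Tx)(i)=\min_{u\in U(i)}\Big[g(i,u)+\sum_{j=1}^n p_{ij}(u)x(j)\Big],$$
and let $e$ be the vector of ones. Throughout the paper, the optimal average cost is assumed to have the same value $\lambda^*$ at all initial states. Equivalently, Bellman's equation $\lambda^*e+h=Th$ has a solution [Put94].

The method of Bertsekas [Ber98] generates vectors $h^k$ and estimates $\lambda^k$ of $\lambda^*$. Writing $w^k=(h^k(1),\dots,h^k(n-1),0)$, its Jacobi version is
$$h^{k+1}=Tw^k-\lambda^ke, \tag{1}$$
$$\lambda^{k+1}=\lambda^k+\gamma^kh^{k+1}(n), \tag{2}$$
where $\gamma^k>0$ is a stepsize. Geometric convergence is proved in [Ber98] for stepsizes that are bounded away from zero and lie below a problem-dependent threshold, under the following condition.

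*Assumption* 1: Each stationary policy has a single recurrent class, and this class contains state $n$.

The computations in [Ber98] use a different iteration. The smallest and largest components of the residual $r^k=Tw^k-w^k$ are lower and upper bounds on $\lambda^*$ [Odo69]. Let
$$a_k=\max_{j\le k}\min_i r^j(i),\qquad b_k=\min_{j\le k}\max_i r^j(i),$$
and let $\Pi_k$ denote projection on $[a_k,b_k]$. Then (2) is replaced by
$$\lambda^{k+1}=\Pi_k\big[\lambda^k+\gamma^kh^{k+1}(n)\big]. \tag{3}$$
We call (1), (3) the *projected method*. The projection was introduced to keep the iterates bounded. The initial stepsizes recommended for it lie between 1 and 5, with no reference to the threshold of the convergence proof.

This leads to the question of the present paper: *does the projection by itself force convergence?* There is reason for doubt. For two states with all transition probabilities equal to $1/2$, the iteration (1)–(2) is unstable for every constant stepsize larger than 3. Clipping an unstable iteration ordinarily produces a sustained oscillation. Here, however, the clipping interval is computed from the iterates, and we will see that an oscillation shrinks the interval. This requires the following condition.

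*Assumption* 2: There is a $\delta\in(0,1)$ such that $p_{ii}(u)\ge\delta$ for all $i<n$ and $u\in U(i)$.

Assumption 2 can always be arranged by Schweitzer's transformation [Sch71], which replaces each transition matrix $P$ by $\delta I+(1-\delta)P$. The transformation preserves the average cost of every stationary policy, and it preserves Assumption 1. Our results are as follows.

(a) Under Assumptions 1 and 2, $\sum_k|\lambda^{k+1}-\lambda^k|$ is finite for *every* choice of $\lambda^{k+1}\in[a_k,b_k]$. Consequently, the projected method converges whenever $\sum_k\gamma^k=\infty$. It converges geometrically if the stepsizes are bounded away from zero, with no upper bound required, and also under the adaptive stepsize rules of [Ber98].

(b) Under Assumption 2 alone, with stepsizes in any compact subset of $(0,\infty)$, we have $\sum_k(b_k-a_k)<\infty$. Thus the method finds $\lambda^*$ and an optimal policy even if the reference state is transient or some policies have several recurrent classes.

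(c) These results have definite limits. Ordinary aperiodicity cannot replace Assumption 2. The Gauss–Seidel implementation of [Ber98], with unit stepsize, can oscillate forever under both assumptions. In (b), the gap $b_k-a_k$ can exceed $k^{-1-\epsilon}$ infinitely often for every $\epsilon>0$. In (a), the number of iterations can be exponential in $n$ for a constant stepsize of order $n^{-2}$.

We know of no earlier convergence result for (1), (3) without an upper threshold on the stepsize, or without a recurrence assumption. The Q-learning version in [ABB01] updates $\lambda$ on a slower time scale. Shlakhter and Lee [ShL08] describe the projection and develop accelerated variants under Assumption 1, including a bisection that avoids stepsizes by solving a stochastic shortest path problem at each step. The risk-sensitive extension in [APS26] assumes irreducibility and a restricted stepsize range.

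For other forms of value iteration, much more is known. Ordinary value iteration converges geometrically whenever it converges [ScF79], and polynomial complexity bounds in terms of hitting times or condition numbers are given in [AGQS19] and [ZuC26]. Those results concern iterations built from a nonexpansive mapping, and they do not cover the possibly unstable feedback in (3). Our proofs use two known ideas. One is that averaging makes a deficit in the residual persist, as in Ishikawa's analysis of averaged iterations [Ish76]. The other is the use of polyhedral error bounds [Hof52], [Rob81], which are applied to averaged value iteration in [ZuC26].

Section 2 proves (a), and section 3 proves (b). Section 4 contains the examples for (c).

## 2. Convergence analysis

We subtract $\lambda^*$ from the costs and from the estimates, so that from now on $\lambda^*=0$ and $a_k\le0\le b_k$. We write $\|\cdot\|$ for the sup-norm.

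We begin with some relations that do not need Assumption 1. For any $x$ and $x'$,
$$Tx-Tx'=P(x-x'), \tag{4}$$
where $P$ is a stochastic matrix whose $i$th row is a convex combination of the rows $p_{i\cdot}(u)$, $u\in U(i)$. Indeed, $(Tx-Tx')(i)$ lies between the two values obtained by using a control that is minimizing at $x$ and one that is minimizing at $x'$. Property (4) also holds for the mapping $x\mapsto-T(-x)$. Hence each argument based on it has a *mirror image*, in which signs and inequalities are reversed.

Define
$$x^k=w^k+(\lambda^0+\dots+\lambda^{k-1})e,\qquad d^k=x^{k+1}-x^k,\qquad y_k=r^k(n).$$
Then $r^k=Tx^k-x^k$, $h^{k+1}(n)=y_k-\lambda^k$, and
$$d^k=\big(r^k(1),\dots,r^k(n-1),\lambda^k\big).$$
Thus $x^k$ follows ordinary value iteration at the states $i<n$, while its last component moves by $\lambda^k$. By (4), there are matrices $P_k$ such that
$$r^{k+1}(i)=(P_kd^k)(i)\quad(i<n),\qquad y_{k+1}-y_k=(P_kd^k)(n)-\lambda^k. \tag{5}$$
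Let
$$A_k=\min\{a_k,\min_id^k(i)\},\qquad B_k=\max\{b_k,\max_id^k(i)\},\qquad D_k=B_k-A_k.$$
Suppose that $\lambda^{k+1}\in[a_k,b_k]$ for all $k$. Then
$$B_{k+1}\le\max\{b_k,\max_{i<n}r^{k+1}(i)\}\le B_k, \tag{6}$$
and similarly $A_k$ is nondecreasing. Under Assumption 2, (5) also gives
$$B-r^{k+1}(i)\ge\delta\big(B-r^k(i)\big)\qquad\text{for all } i<n \text{ and } B\ge B_k. \tag{7}$$

For the rest of this section, let Assumption 1 hold. Let $v(i)$ be the maximum, over stationary policies, of the expected first positive time at which $n$ is visited starting from $i$. Let $N=\max_iv(i)$. We have
$$1+\sum_{j<n}p_{ij}(u)v(j)\le v(i)\qquad\text{for all } i \text{ and } u\in U(i). \tag{8}$$
For each $\lambda$, iteration (1) with $\lambda^k\equiv\lambda$ has a unique fixed point $h_\lambda$. It is the optimal expected total of the costs $g-\lambda$ up to the next visit to $n$, and $h_0$ solves Bellman's equation with $h_0(n)=0$ [Ber98]. This interpretation gives
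$$|h_\lambda(i)-h_{\lambda'}(i)|\le v(i)|\lambda-\lambda'|,\qquad h_\lambda(n)\le-\lambda\ \ (\lambda\ge0),\qquad h_\lambda(n)\ge-\lambda\ \ (\lambda\le0). \tag{9}$$
Let $\Delta_k=|\lambda^{k+1}-\lambda^k|$ and $\xi_k=\max_{i<n}|h^k(i)-h_{\lambda^k}(i)|/v(i)$. From (8) we get $|h^{k+1}(i)-h_{\lambda^k}(i)|\le(v(i)-1)\xi_k$ for all $i$. Hence, using (9),
$$\|h^{k+1}-h_{\lambda^k}\|\le N\xi_k,\qquad \xi_{k+1}\le(1-1/N)\xi_k+\Delta_k. \tag{10}$$

Our main estimate makes no reference to a stepsize.

**PROPOSITION 1.** *Let Assumptions* 1 *and* 2 *hold. Let $h^k$ be generated by* (1)*, with $\lambda^{k+1}$ chosen arbitrarily in $[a_k,b_k]$. Put $m=\lceil2N\rceil$ and $C=2m(m+1)\delta^{-m-1}$. Then for every $s$,*
$$\sum_{k\ge s}|\lambda^{k+1}-\lambda^k|\le CD_s. \tag{11}$$
*In particular, $\lambda^k$ converges to some $\bar\lambda$, and $h^k\to h_{\bar\lambda}$.*

*Proof.* We will show that each move of $\lambda$ causes a proportional reduction of $D_k$. Fix $s$, and write $A=A_s$ and $B=B_s$.

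We first claim that for $\sigma\ge s$ and $i<n$,
$$\sum_{k=\sigma}^{\sigma+m-1}\big(B-r^k(i)\big)\ge\tfrac12(B-\lambda^\sigma). \tag{12}$$
Let $\phi^k$ consist of the first $n-1$ components of $w^k-w^\sigma$. Applying (4) to $w^k$ and $w^\sigma$, and using $r^\sigma(i)\le B$ for $i<n$, we obtain
$$\phi^{k+1}\le Q_k\phi^k+(B-\lambda^k)e,\qquad\phi^\sigma=0. \tag{13}$$
Here $Q_k$ is substochastic, and $e+Q_kv\le v$ on the first $n-1$ states by (8). For any $m-1$ matrices with these properties,
$$v\ge e+Q_1e+\dots+Q_1\cdots Q_{m-1}e\ge m\,Q_1\cdots Q_{m-1}e,$$
so their product has row sums at most $N/m\le1/2$.

Now iterate (13). The terms $B-\lambda^k$ are nonnegative. Each enters $\phi^{\sigma+m}(i)$ with weight at most 1, and the first enters with weight at most $1/2$. Therefore
$$\phi^{\sigma+m}(i)\le\sum_{k=\sigma}^{\sigma+m-1}(B-\lambda^k)-\tfrac12(B-\lambda^\sigma).$$
The left side equals $\sum_{k=\sigma}^{\sigma+m-1}(r^k(i)-\lambda^k)$, which proves (12).

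One of the numbers $B-\lambda^s$ and $B-\lambda^{s+1}$ is at least $\Delta_s$. Apply (12) with the corresponding $\sigma\in\{s,s+1\}$. For each $i<n$, some term of the sum is at least $\Delta_s/(2m)$. Carrying this term forward by (7), and then using the mirror image of the argument, we find that
$$A+\theta\le r^t(i)\le B-\theta\qquad\text{for } i<n,\quad t\in\{s+m,\ s+m+1\},$$
where $\theta=\delta^{m+1}\Delta_s/(2m)\le(B-A)/2$.

Thus all residual components but one have moved away from both ends of $[A,B]$. The remaining component cannot be near both ends. If $y_{s+m}\le(A+B)/2$, then $b_{s+m}\le B-\theta$, and (6) gives $B_{s+m+1}\le B-\theta$. Otherwise $A_{s+m+1}\ge A+\theta$ in the same way. In either case,
$$\Delta_s\le2m\delta^{-m-1}(D_s-D_{s+m+1}).$$
Summation gives (11). The last assertion follows from (9) and (10). □

It remains for the stepsize rule to select the correct limit, and this takes very little.

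**PROPOSITION 2.** *Let Assumptions* 1 *and* 2 *hold, and consider the projected method from any initial condition.*

(a) *If $\sum_k\gamma^k=\infty$, then $\lambda^k$, $a_k$, and $b_k$ converge to $\lambda^*$, and $h^k\to h_{\lambda^*}$.*

(b) *Suppose that $\gamma^k\ge\eta$ for all $k$, where $\eta\in(0,1]$. Let $K=C(9N^3+4N/\eta)$. Then $b_k-a_k$, $|\lambda^k-\lambda^*|$, and $\|h^{k+1}-h_{\lambda^*}\|/N$ are all at most*
$$K(1-1/K)^k(D_0+\xi_0).$$

(c) *Suppose that the stepsize is altered only when $h^k(n)$ changes sign and has magnitude above a fixed positive threshold. Then the stepsize is eventually constant, and convergence is geometric.*

*Proof.* (a) Suppose that the limit $\bar\lambda$ of Proposition 1 is positive. By (9), for all large $k$ we have $h^{k+1}(n)\le-\bar\lambda/2$ and $\lambda^{k+1}>0\ge a_k$. The projection therefore does not increase its argument, so $\lambda^{k+1}\le\lambda^k-\gamma^k\bar\lambda/2$. This contradicts $\sum_k\gamma^k=\infty$. A negative limit is excluded similarly. Hence $h^k\to h_0$ and $r^k\to0$.

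(b) We first show that
$$|\lambda^k|\le N\xi_k+\Delta_k/\eta. \tag{14}$$
If $\lambda^k>N\xi_k$, then (9) and (10) give $h^{k+1}(n)\le-(\lambda^k-N\xi_k)$. The argument of the projection is then at most $\lambda^k-\eta(\lambda^k-N\xi_k)$. This number is nonnegative, so it also bounds $\lambda^{k+1}$, and (14) follows. The case $\lambda^k<-N\xi_k$ is symmetric, and otherwise (14) is trivial.

Next, $\|r^k\|\le2\|w^k-h_0\|\le2N(\xi_k+|\lambda^k|)$, so $D_k\le4N(\xi_k+|\lambda^k|)$. With $\Phi_k=D_k+\xi_k$, relation (14) yields
$$\Phi_k\le9N^2\xi_k+4N\Delta_k/\eta.$$
By (10) and (11), $\sum_{k\ge s}\xi_k\le N(\xi_s+CD_s)$. Hence the tail sums $S_s=\sum_{k\ge s}\Phi_k$ satisfy $S_s\le K\Phi_s$. It follows that $S_{s+1}\le(1-1/K)S_s$, and so $\Phi_k\le K(1-1/K)^k\Phi_0$. Each of the three quantities in (b) is at most $\Phi_k$.

(c) By Proposition 1, $h^k(n)$ converges. It can therefore make only finitely many sign changes of the stated kind, and (b) applies. □

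Part (c) covers the adaptive rules (15)–(16) of [Ber98], including the one that reduces the stepsize geometrically. It proves, under Assumption 2 and for the Jacobi version, the experimental observation made there that the stepsize settles at a constant value.

## 3. Convergence analysis without a recurrent state

We now drop Assumption 1, so the contraction property behind (10) is no longer available. The only remaining hypothesis on the original problem is that its optimal cost is independent of the initial state. This is necessary for the bounds to meet, since $[a_k,b_k]$ contains the optimal cost of every state.

**PROPOSITION 3.** *Let Assumption* 2 *hold, and let $\eta\le\gamma^k\le1/\eta$ for some $\eta\in(0,1]$ and all $k$. Then, from any initial condition, the projected method satisfies*
$$\sum_k(b_k-a_k)<\infty,\qquad b_k-a_k=o(1/k),$$
*and $h^k$ converges. For all large $k$, every stationary policy that attains the minimum in* (1) *at an iteration supplying the bound $b_k$ is optimal.*

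We will compare $x^k$ with vectors $f$ satisfying
$$(Tf)(i)\le f(i)\qquad\text{for all } i<n. \tag{15}$$
For such an $f$, let $z_k=\max_i(x^k-f)(i)$. By monotonicity of $T$, we have $x^{k+1}(i)-f(i)\le z_k$ for $i<n$. This gives the following property.

(M) If $z_{k+1}>z_k$, then the maximum defining $z_{k+1}$ is attained at $n$, and $z_{k+1}-z_k\le\lambda^k$. If in addition $(Tf)(n)\le f(n)$, then $y_{k+1}\le0$.

Let $\operatorname{sp}(x)=\max_ix(i)-\min_ix(i)$. The next result, and its mirror image, are the main tools.

**PROPOSITION 4.** *Under the hypotheses of Proposition* 3*, for every $R\ge1$ there are an integer $L\ge1$ and a $c\in(0,1)$, depending only on $R$, $\eta$, and $\delta$, with the following property. Suppose that $\beta>0$, that $f$ satisfies* (15)*, and that*
$$B_s\le\beta,\qquad A_s\ge-R\beta,\qquad\operatorname{sp}(x^s-f)\le R\beta.$$
*If either $(Tf)(n)\le f(n)$ or $b_s\le\beta/2$, then $B_{s+L}\le(1-c)\beta$.*

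*Proof.* By rescaling and renumbering, take $\beta=1$ and $s=0$. Add a constant to $f$ so that $z_0=0$.

Each increment of $z_k$ is at most 1. We claim that one of any three consecutive increments is at most $1-\eta/2$. If $b_0\le1/2$, this holds for the second of them. Otherwise, suppose that the first, $z_{k+1}-z_k$, is positive. Then $y_{k+1}\le0$ by (M). Hence either $\lambda^{k+1}\le1/2$, or (3) gives $\lambda^{k+2}\le1-\eta$. The claim follows from (M).

Let $q=\lceil4R/\eta\rceil$. For every $i$,
$$x^{3q}(i)-x^0(i)\le z_{3q}+R\le3q-q\eta/4.$$
Thus $d^k(i)\le1-\eta/12$ for some $k<3q$. By (7),
$$r^t(i)\le1-\delta^t\eta/12\qquad\text{for all } i<n,\ t\ge3q. \tag{16}$$

Suppose now that $y_t\ge1-\eta/4$ and $b_t\ge1-\eta/4$ for all $t\in[3q,3q+H]$. We will bound $H$. Since $b_0>1/2$, we have $(Tf)(n)\le f(n)$.

If $\lambda^t\ge y_t$, then $\lambda^t-y_t\le\eta/4$, and the argument of the projection is at least $3/4-1/4=1/2$. If $\lambda^t<y_t$, the argument is at least $(1-\eta)\lambda^t+\eta/2$. In both cases,
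$$(1/2-\lambda^{t+1})^+\le(1-\eta)(1/2-\lambda^t)^+.$$
Therefore
$$x^{3q+H}(n)-x^{3q}(n)\ge H/2-(R+1)/\eta.$$
On the other hand, $y_t>0$ on this range, so (M) gives $z_{3q+H}\le z_{3q}\le3q$. Also $x^{3q}(n)-f(n)\ge-R-3qR$. The same difference is thus at most $3q+R+3qR$.

These bounds are incompatible for some integer $H$ depending only on $R$ and $\eta$. With this $H$, some $t\in[3q,3q+H]$ has $\min\{y_t,b_t\}<1-\eta/4$. By (16), $b_t\le1-\delta^t\eta/12$. By (6) and (16), the conclusion holds with $L=3q+H+1$ and $c=\delta^L\eta/12$. □

We also need two error bounds. Hoffman's theorem [Hof52] states that the distance from a point to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation at that point.

The second bound is a consequence of the first (see also [Rob81]). Let $\psi\ge0$ be continuous and piecewise affine, with finitely many polyhedral pieces and a nonempty zero set. Then there are $\epsilon_0>0$ and $\kappa\ge1$ such that
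$$\psi(x)\le\epsilon_0\quad\Longrightarrow\quad\operatorname{dist}(x,\{\psi=0\})\le\kappa\psi(x). \tag{17}$$
Indeed, on each piece either $\psi$ has a positive minimum or Hoffman's theorem applies.

*Proof of Proposition* 3. Fix $h^*$ with $Th^*=h^*$. The proof has three steps.

*Step* 1: $A_k\to0$. We first rule out $y_k\to-\infty$. In that case $\lambda^{k+1}=a_k\le0$ for large $k$. By (M) with $f=h^*$, the quantity $\max_i(x^k-h^*)(i)$ is eventually nonincreasing. By the mirror image of (M), since $y_k<0$, the corresponding minimum is eventually nondecreasing. Thus $x^k$ is bounded, and so is $y_k$, a contradiction.

Hence $r^s$ is bounded below along an infinite set of indices $s$. The condition $Tf\ge f$ is the linear system
$$f(i)\le g(i,u)+\sum_jp_{ij}(u)f(j)\qquad\text{for all } i \text{ and } u\in U(i).$$
By Hoffman's theorem, the corresponding points $x^s$ are at bounded distance from its solution set.

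If $\lim_kA_k<0$, the mirror image of Proposition 4 therefore applies at all these indices, with $\beta=|A_s|$ and a fixed $R$. It gives $|A_{s+L}|\le(1-c)|A_s|$ infinitely often, which contradicts $\lim_kA_k<0$.

*Step* 2: $B_k\to0$. Define $z_k$ using $f=h^*$, and let $\zeta_k=z_k-(x^k-h^*)(n)$. Then
$$y_k\le\zeta_k,\qquad0\le\zeta_{k+1}\le\max\{0,\zeta_k-\lambda^k\}.$$
Fix positive integers $s$ and $H$, and put $\epsilon=|A_s|$. Suppose that $z_{s+H}>z_s$, and let $t>s$ be the first index with $z_t>z_{t-1}$. Then $\zeta_t=0$ by (M). Since $\lambda^k\ge-\epsilon$, we have $y_k\le H\epsilon$ for $t\le k\le s+H$. For these $k$, (3) gives
$$(\lambda^{k+1})^+\le(1-\eta)(\lambda^k)^++(H+1)\epsilon/\eta.$$
Summing and using (M), we obtain
$$z_{s+H}-z_s\le B_0(1+1/\eta)+H(H+1)|A_s|/\eta^2.$$
This is trivially true also when $z_{s+H}\le z_s$. By Step 1, $\limsup_kz_k/k\le B_0(1+1/\eta)/H$ for every $H$. Hence $\limsup_kx^k(i)/k\le0$ for every $i$.

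Since $|d^k(i)|\le d^k(i)+2|A_k|$, the Cesàro averages of $\|d^k\|$ tend to zero. Thus $\|d^k\|+\|d^{k+1}\|\to0$ along a subsequence. Suppose that $b=\lim_kb_k>0$. Far enough along the subsequence, the inequality $\max_ir^k(i)\ge b$ forces $y_k\ge b$. Then
$$\lambda^{k+1}\ge\min\{b,\ \lambda^k+\eta(b-\lambda^k)\}\to\eta b,$$
contrary to $\|d^{k+1}\|\to0$. Hence $b=0$. It follows that $B_k\to0$ along the subsequence, and therefore along the whole sequence.

*Step* 3: *summability.* Let $W_k=\max\{B_k,|A_k|\}$. We may assume that $W_k>0$ for all $k$. Choose $\epsilon_0$ and $\kappa$ so that (17) holds for five functions: the norms of $Tx-x$, $(Tx-x)^+$, and $(Tx-x)^-$, and the last two norms with component $n$ omitted. All five vanish at $h^*$. Let $M=3/\eta$, take $L$ and $c$ from Proposition 4 with $R=2\kappa M$, and choose $k_0$ with $MW_{k_0}\le\epsilon_0$.

Call an index $k\ge k_0$ *good* if $W_{k+L}\le(1-c)W_k$. Then
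$$\sum_{k\text{ good}}W_k\le\frac1c\sum_k(W_k-W_{k+L})\le LW_0/c. \tag{18}$$
Call $k\ge k_0$ *regular* if $|y_k|\le MW_k$, *positive* if $y_k>MW_k$, and *negative* otherwise.

If $k$ is regular, then (17) supplies a fixed point $f$ of $T$ with $\|x^k-f\|\le\kappa MW_k$. Proposition 4 and its mirror image, with $\beta=W_k$, show that $k$ is good.

If $k$ is positive, then (3) gives $\lambda^{k+1}=b_k\ge0$. Also $\|(r^k)^-\|\le W_k$, so (17) and the mirror image of Proposition 4 give $|A_{k+L}|\le(1-c)W_k$. If in addition $b_k\le W_k/2$, we apply (17) with component $n$ omitted, and Proposition 4 gives $B_{k+L}\le(1-c)W_k$. Thus a positive index that is not good satisfies
$$W_k\le2\lambda^{k+1}. \tag{19}$$

Consider a maximal run of consecutive positive indices, starting at $s$, and let $t$ belong to it. Let $f$ be any fixed point of $T$. By (M), the associated $z_k$ does not increase between $s$ and $t$. Therefore
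$$\sum_{k=s}^t\lambda^{k+1}\le x^t(n)-x^s(n)+3W_s\le\operatorname{sp}(x^s-f)+3W_s. \tag{20}$$
In particular, each run contributes a finite amount, even if it is infinite.

By (5), $|y_{k+1}-y_k|\le2W_k$, so a positive index cannot immediately follow a negative one. If $s>k_0$, then $s-1$ is therefore regular. Taking $f$ within distance $\kappa MW_{s-1}$ of $x^{s-1}$, we bound (20) by $(2\kappa M+5)W_{s-1}$. Different runs have different indices $s-1$, all of them good. By (18)–(20), the sum of $W_k$ over positive indices is finite. Negative indices are treated symmetrically.

We have shown that $\sum_kW_k<\infty$. Since $W_k$ is nonincreasing, $W_k=o(1/k)$. The increments $d^k$ are summable, so $x^k$, $w^k$, and $h^k$ converge.

Finally, a policy attaining the minimum in $Tw^j$ has average cost at most $\max_ir^j(i)$ from every state. Since $b_k\to\lambda^*$ and there are finitely many stationary policies, the last assertion follows. □

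Without Assumption 1, the limit of $h^k$ need not solve Bellman's equation. Take zero costs, $p_{11}=1$, $p_{21}=p_{22}=1/2$, $\gamma^k=1$, $h^0(1)=2$, and $\lambda^0=3$. The bounds meet at $k=1$, and $h^k=(-2,-1)$ for $k\ge3$, whereas the solutions are the constant vectors. This is why Proposition 3 takes its policy from the iteration that supplied the best upper bound.

## 4. Counterexamples and worst-case behavior

All the problems in this section have one control per state and zero costs, so that $\lambda^*=0$. In the first three examples $\gamma^k=1$, and a Jacobi iteration then sets $\lambda^{k+1}=\Pi_k[y_k]$.

**Example 1** (aperiodicity does not suffice). Let $n=4$, $p_{14}=p_{21}=p_{32}=1$, and $p_{43}=p_{44}=1/2$. The chain is irreducible and aperiodic. Starting from $w^0=(0,1,2,0)$ and $\lambda^0=1$, we obtain

| $k$ | $w^k$ | $\lambda^k$ | $r^k$ |
|---|---|---|---|
| 0 | $(0,1,2,0)$ | $1$ | $(0,-1,-1,1)$ |
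| 1 | $(-1,-1,0,0)$ | $1$ | $(1,0,-1,0)$ |
| 2 | $(-1,-2,-2,0)$ | $0$ | $(1,1,0,-1)$ |
| 3 | $(0,-1,-2,0)$ | $-1$ | $(0,1,1,-1)$ |

The last row is the negative of the first. The method has period 6, and $[a_k,b_k]=[-1,1]$ for all $k$.

**Example 2** (the Gauss–Seidel version). A Gauss–Seidel iteration computes the components in (1) in increasing order, using each new value as soon as it is available. As in [Ber98], we let one iteration in ten be a Jacobi iteration, update the bounds only at those iterations, and project at every iteration. We take the Jacobi iterations to be $k=0,10,20,\dots$.

Let $P_0$ be the deterministic chain $1\to2\to4\to3\to5\to4$. Start with $w^0=(1,1,1,1,0)$ and $\lambda^0=0$. The first iteration gives $[a_0,b_0]=[-1,1]$ and $\lambda^1=1$. A Gauss–Seidel iteration has the form
$$h^{k+1}=\big(h^k(2)-\lambda^k,\ h^k(4)-\lambda^k,\ -\lambda^k,\ -2\lambda^k,\ -3\lambda^k\big).$$
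The argument of the projection is $-2\lambda^k$, so each such iteration sends $\lambda$ to the opposite endpoint.

At a Jacobi iteration $k\ge10$, with $\sigma=\lambda^{k-1}=\pm1$, we find
$$w^k=\sigma(-2,1,-1,-2,0),\qquad r^k=\sigma(3,-3,1,1,-2).$$
The bounds do not improve, and $\lambda^{k+1}=\Pi_k[-2\sigma]$ is again an endpoint. So the oscillation continues forever.

Now use the matrix $(1-\epsilon)P_0+\epsilon ee'/5$, whose entries are all positive. The initial interval changes by $O(\epsilon)$, and still $\lambda^1=b_0$. On states $1,\dots,4$, both unperturbed iteration matrices are strictly triangular in the order $3,4,2,1$, so any product of four of them is zero. Consequently, as long as $\lambda^k$ follows the same pattern of endpoints, $h^k$ differs from its unperturbed value by $O(\epsilon)$, uniformly in $k$.

For $k\ge1$, every unperturbed projection argument lies outside $[-1,1]$ by a margin of 1. Every later pair of bounds lies outside by a margin of 2. By induction, the pattern persists for small $\epsilon>0$. Thus the Gauss–Seidel version can fail under Assumptions 1 and 2.

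**Example 3** (the rate in Proposition 3). Let $n=3$, with
$$p_{11}=p_{22}=\tfrac34,\qquad p_{12}=p_{21}=\tfrac14,\qquad p_{31}=p_{32}=\tfrac12.$$
Assumption 2 holds, and state 3 is transient. Start with $w^0=(-1,3,0)$ and $\lambda^0=1$. Then
$$r^k=(2^{-k},-2^{-k},y_k),\qquad y_0=1,\qquad y_{k+1}=y_k-\lambda^k.$$
We show that for every $\epsilon>0$, we have $b_k-a_k\ge k^{-1-\epsilon}$ infinitely often.

Call $t$ a *turn of level* $\ell$ if
$$\lambda^t=b_{t-1}=\ell\ge2^{-t},\qquad0\le y_t<\ell,$$
or if the mirror image holds. The index $t=1$ is a turn of level 1. At a turn of the displayed kind, $\lambda^{t+1}=y_t$, and hence $y_{t+2}=-\ell$. Also $a_t=-2^{-t}$, so $\ell'=-a_{t+1}$ lies in $[2^{-t-1},2^{-t}]$.

Let $t'$ be the first index $k\ge t+2$ with $y_k>-\ell'$. For $t+2\le k<t'$, we have $a_k=\lambda^{k+1}=-\ell'$. From time $t+2$ until $t'$, the value $y_k$ therefore rises by at most $\ell'$ in the first step and by exactly $\ell'$ in each later step. It follows that $t'$ is finite, that it is a turn of level $\ell'$ of the opposite kind, and that $t'-t>\ell/\ell'+1$.

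The successive turns $t_j$ and levels $\ell_j$ thus satisfy
$$t_{j+1}-t_j>\ell_j/\ell_{j+1}+1\ge2^{t_j-t_{j-1}-1}+1,\qquad t_{j+1}-t_j\ge3.$$
This implies $t_{j-1}=o(\log t_{j+1})$. At $k=t_{j+1}-1$, the gap is at least
$$\ell_{j+1}\ge\ell_j/t_{j+1}\ge2^{-t_{j-1}-1}/t_{j+1}=t_{j+1}^{-1-o(1)}.$$

Finally, we show that the exponential dependence on $N$ in Proposition 2(b) is unavoidable. Consider the cycle
$$p_{11}=p_{1n}=\tfrac12,\qquad p_{ii}=p_{i,i-1}=\tfrac12\ \ (1<i<n),\qquad p_{n,n-1}=1. \tag{21}$$
It satisfies Assumptions 1 and 2 with $N=2n-1$ and $\delta=1/2$.

**PROPOSITION 5.** *There is a $c>0$ such that the following holds for all sufficiently large $n$ divisible by* 1000*. For the chain* (21) *and the constant stepsize $2500/n^2$, there is an initial condition with $D_0+\xi_0\le4$ for which the projected method has*
$$b_k-a_k\ge1\qquad\text{for all } k\le\exp(cn).$$

*Proof.* We construct an oscillation that rests for long periods at each endpoint. Let $\ell=n/50$, so that the stepsize is $\ell^{-2}$ and $0.05\ell$ is an integer. Let $\tau_i$ be the time to reach $n$ from $i<n$, and let $\tau$ be the return time to $n$. Their means are $2i$ and $N$. By Chernoff's bound for sums of geometric variables, each of them is within $0.05\ell$ of its mean except with probability at most $\rho=\exp(-c_0n)$, for some $c_0>0$.

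Introduce a fictitious past by setting $\lambda^j=1$ for $-j_0<j\le0$ and $\lambda^j=-1$ for $j\le-j_0$. Let
$$h^0(i)=-E\sum_{j=1}^{\tau_i}\lambda^{-j},\qquad i<n.$$
With $Z_k=-h^{k+1}(n)$, induction in (1) gives
$$r^k(i)=E\lambda^{k-\tau_i}\ \ (i<n),\qquad Z_k=\sum_{j\ge0}P(\tau>j)\lambda^{k-j},$$
and hence
$$Z_k-Z_{k-1}=\lambda^k-E\lambda^{k-\tau},\qquad\lambda^{k+1}=\Pi_k[\lambda^k-Z_k/\ell^2]. \tag{22}$$
Choose the smallest $j_0$ for which $Z_0\ge0$. Then $j_0=N/2+O(1)$ and $Z_0\le2$. It follows that $[a_0,b_0]\subset[-1,1]$, that $|\lambda^k|\le1$ for all $k$, and that $D_0+\xi_0\le4$.

Put $a_j=-1$ and $b_j=1$ for $j<0$. Call $j$ *high* if $\lambda^j=b_{j-1}$, and *low* if $\lambda^j=a_{j-1}$. Call $t$ a *switch with predecessor* $s$ if the following conditions, or their mirror images, hold:

(i) $0\le Z_t\le2$ and $1.6\ell\le t-s\le0.6N$;

(ii) the indices in $[t-N-0.05\ell,\,s]$ are low, and those in $[s+1.6\ell,\,t]$ are high;

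(iii) $S:=\sum_{s<j\le s+1.6\ell}(1+\lambda^j)\le1.3\ell$.

The index 0 is a switch with predecessor $1-j_0-1.6\ell$.

We show by induction on $k\le\rho^{-1/2}$ that each switch leads to another in the manner described below, and that
$$b_k\ge1-2\rho(k+1),\qquad a_k\le-1+2\rho(k+1). \tag{23}$$
The description of $\lambda^k$ uses (23) only at earlier indices. By (23), high and low values equal $1$ and $-1$ up to errors that are exponentially small in $n$.

Let $t$ be a switch satisfying (i)–(iii). The formula for $Z_t$ gives
$$N+Z_t=S+2(t-s-1.6\ell)+o(1),$$
so $t-s\ge N/2$. We follow the iteration through three phases.

*First phase.* For $t<k\le t+1.6\ell$, the index $k-\tau$ is low with probability at least $1-\rho$. Put $\nu_k=1+\lambda^k$. Up to exponentially small errors, (22) becomes
$$Z_k=Z_{k-1}+\nu_k,\qquad\nu_{k+1}=\Pi_{[0,2]}[\nu_k-Z_k/\ell^2],\qquad\nu_t=2.$$
This recursion is Lipschitz with constant $1+O(1/\ell)$ in the norm $|\nu|+|Z|/\ell$, so the errors remain exponentially small during the phase. Without the errors, it is a discretized harmonic oscillator, with
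$$\nu_{t+j}=2\cos(j/\ell)+O(1/\ell),\qquad Z_{t+j}=2\ell\sin(j/\ell)+O(1)$$
until $j=\pi\ell/2+O(1)$. After that, $\nu$ stays at zero and $Z$ stays constant.

Since $\pi/2<1.6$, at the last step of the phase the term $Z_k/\ell^2\approx2/\ell$ dominates the errors. Hence $t+1.6\ell$ is low, and
$$Z_{t+1.6\ell}=2\ell+O(1),\qquad\sum_{t<j\le t+1.6\ell}(1-\lambda^j)=1.2\ell+O(1). \tag{24}$$

*Second phase.* A low index $k$ with $Z_k\ge0$ is followed by a low index. Let $t^*=s+N+1.65\ell$. With probability at least $1-\rho$, all the indices $j-\tau$ with $t<j\le t^*$ lie in $[t-N-0.05\ell,\ s+1.7\ell]$. By (ii) and (iii),
$$\sum_{t<j\le t^*}E(1+\lambda^{j-\tau})\le1.5\ell+o(1).$$
By (22) and (24), $Z_k\ge0.4\ell$ on $[t+1.6\ell,t^*]$, so all these indices are low. At a low index, the increment of $Z$ is at most exponentially small, so $Z_{t^*}\le2\ell+O(1)$.

*Third phase.* For $t^*\le k\le t^*+1.2\ell$, the index $k-\tau$ is high with probability at least $1-\rho$. While the indices remain low, $Z_k$ therefore falls by $2-o(1)$ per step. The first $t'>t^*$ with $Z_{t'}\le0$ satisfies $t'\le s+N+3\ell$ and $Z_{t'}\ge-2$.

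All indices in $[t+1.6\ell,t']$ are low. Those in $[t'-N-0.05\ell,t]\subset[s+1.6\ell,t]$ are high. Also $t'-t\le N/2+3\ell\le0.6N$. Together with (24), this shows that $t'$ is a switch of the opposite kind, with predecessor $t$.

It remains to verify (23). For $t\le k\le t'$, the window $[k-N,k)$ contains a block of at least $0.1N$ consecutive high indices, namely $[s+3\ell,t)$. It also contains such a block of low indices, namely $[t-0.8N,s]$ if $k\le t+0.2N$, and $[t+1.6\ell,k)$ otherwise.

Choose $i<n$ so that $k-2i$ is within 1 of the midpoint of the high block. Then $k-\tau_i$ lies in that block with probability at least $1-\rho$. Since $\lambda^j\ge b_{k-1}$ on the block, $r^k(i)\ge b_{k-1}-2\rho$. Hence $b_k\ge b_{k-1}-2\rho$, and the low block gives $a_k\le a_{k-1}+2\rho$. This proves (23), and the proposition follows with $c=c_0/2$. □

## 5. Conclusions

The projection on the error bounds is itself a convergence mechanism for the Jacobi version of the method. After the aperiodicity transformation, it removes the stepsize threshold. For stepsizes bounded away from zero and infinity, it also removes the need for a recurrent state, as far as the optimal cost and an optimal policy are concerned.

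The mechanism does not make the method efficient. Under Assumptions 1 and 2, with $\delta=1/2$ and stepsizes bounded below by a suitable inverse polynomial in $N$, Propositions 2 and 5 show that the worst-case number of iterations needed to reach a fixed accuracy is $2^{\Theta(N)}$. Nor does it extend to the Gauss–Seidel version. We do not know whether the Jacobi version with unit stepsize and fixed $\delta$ admits a bound that is polynomial in $N$.
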